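\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\1}{\mathbf{1}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{On Negative Dependence, Mixed Sequences, and the Logarithm in Probabilistic Discrepancy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wnuk, Gnewuch and Hebbinghaus proved a star discrepancy bound of order $\sqrt{(d/N)\log(N/d)}$ for $N$-point sampling schemes in $[0,1)^d$ that are negatively dependent on anchored boxes. We show that the argument $N/d$ of the logarithm can be replaced by $\min\{d,N/d\}$ if the scheme is negatively dependent on all axis-parallel boxes, and that the resulting order is optimal; here the minimum is assumed to exceed an absolute constant. The logarithm disappears for every concatenation of independent schemes that are negatively dependent on differences of anchored boxes, with a constant that does not depend on the number of components.

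Under the original hypothesis we halve the leading constant and prove that no further reduction is possible: the largest possible median of the star discrepancy is $(\frac12+o(1))\sqrt{(d/N)\log(N/d)}$ as $N/d\to\infty$, uniformly in $d$.
\end{abstract}

\section{Introduction}

An integral over the unit cube is commonly estimated by an average
\[
\frac1N\sum_{i=1}^N f(p_i)\approx\int_{[0,1)^d}f(u)\,du
\]
over random points $\cP=(p_i)_{i=1}^N$. By the Koksma--Hlawka inequality, the error is at most the Hardy--Krause variation of $f$ times the star discrepancy $D_N^*(\cP)$. For $N\ge d$ independent uniform points this discrepancy is of order $\sqrt{d/N}$, see \cite{HNWW01,Ais11,Doe14}. Dependent points are often preferred in practice, and one would like to have conditions on the dependence that are easy to check and preserve this guarantee.

Negative dependence is such a condition; the definitions are recalled in Section~\ref{S2}. For a dependence parameter $\rho\ge0$ and a confidence level $\theta\in(0,1)$ we abbreviate
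\begin{equation}\label{R}
R=\rho+\frac1d\log\frac1{1-\theta}.
\end{equation}
Gnewuch and Hebbinghaus \cite{GH21} treated schemes that are $e^{\rho d}$-negatively dependent on all differences of anchored boxes. With the constants of Gnewuch, Pasing and Wei\ss{} \cite[Theorem~3.5]{GPW21}, their bound reads $D_N^*\le0.7723\sqrt{10.45292+R}\,\sqrt{d/N}$ with probability at least $\theta$, for $d\ge2$. (For the existence of good point sets, Suzuki \cite{Suz26} recently obtained $2.3463\sqrt{d/N}$.)

Such differences are usually not Cartesian products, which makes the hypothesis hard to verify. Wnuk, Gnewuch and Hebbinghaus \cite[Theorem~3.1]{WGH20} therefore assumed it only for the anchored boxes themselves. They obtained, with probability at least $\theta$,
\begin{equation}\label{old}
D_N^*(\cP)\le\sqrt{\frac{2d}{N}\Big(\log\eta+R+\frac{\log 2}d\Big)},\qquad
\eta=6e\max\Big\{1,\frac{N}{2d\log(6e)}\Big\}^{1/2}.
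\end{equation}
For fixed $R$ and large $N/d$ this is about $\sqrt{(d/N)\log(N/d)}$. They applied \eqref{old} to mixed sequences, that is, concatenations of independent schemes. For two components that are negatively dependent on differences they removed the logarithm at the cost of a factor $2$ \cite[Remark~4.12]{WGH20}. The same argument costs a factor $r$ for $r$ components.

We improve \eqref{old} and determine how much of the logarithm is needed. The following summary refers to $\rho=0$ and $\theta=1/2$.
\begin{enumerate}
\item Suppose that, in addition, each difference of nested anchored boxes can be cut into $k$ sets on which the scheme is \emph{upper} negatively dependent. Then the discrepancy is $O(\sqrt{(d/N)(1+\log k)})$. The same bound, with the same constant, holds for a concatenation of any number of independent schemes of this kind. For $k=1$ no logarithm remains. Negative dependence on all axis-parallel boxes, a hypothesis that involves only Cartesian products, gives $k=d$.
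\item Together with \eqref{old} this yields the order $\sqrt{(d/N)\log\min\{k,N/d\}}$. It is optimal if $d\ge2$ and the minimum exceeds an absolute constant. For $k=d$ it is attained by a scheme that is negatively dependent on all boxes.
\item Under the hypothesis of \eqref{old} alone, the best possible bound is
\[
\frac12\sqrt{\frac dN\Big(\log\frac Nd+O\Big(\log\log\frac Nd\Big)\Big)}
\]
for large $N/d$, with an absolute implied constant. We also find the optimal dependence on $\rho$ and $\theta$ to leading order, for $\theta\ge1/2$ and $R\le(N/d)^{1/6}$.
\end{enumerate}

The proof of the first result follows the chaining method of Aistleitner \cite{Ais11}, as adapted in \cite{GH21}. We chain both from below and from above, so that only upper tails of the increments are required, and we prove an upper tail bound that does not deteriorate under concatenation. The upper bound in the third result is the union bound of \cite{DGS05,WGH20} with a better choice of the mesh; the work there lies in the lower bound. Our examples start from stratified sampling, whose negative dependence was derived from Maclaurin's inequality in \cite[Theorem~4.4]{WGH20}. We quantify the slack in that inequality and use it to hide many small deviations at random positions.

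Section~\ref{S2} collects definitions and known tools. The upper bounds are proved in Section~\ref{S3}, and the examples are constructed in Section~\ref{S4}. Section~\ref{S5} combines them and compares the hypotheses.

We use the following notation. We write $[m]=\{1,\dots,m\}$, denote Lebesgue measure by $\lambda$ in every dimension, and read inequalities between vectors coordinatewise. For $x\in[0,1]^d$ the box $Q_x=[0,x)$ is called a \emph{corner}. The family of corners is $\cC_0^d$, the family of differences of two corners is $\cD_0^d$, and the family of all boxes $[a,b)\subseteq[0,1)^d$ is $\cB^d$. Finally,
\[
\nu(S)=\frac1N\sum_{i=1}^N\1_S(p_i)-\lambda(S),\qquad
D_N^*(\cP)=\sup_{Q\in\cC_0^d}|\nu(Q)|.
\]

\section{Notions of Negative Dependence}\label{S2}

\subsection{Sampling Schemes and Generating Polynomials}

\begin{definition}
A \emph{sampling scheme} is an exchangeable family $\cP=(p_i)_{i=1}^N$ of points, each uniform on $[0,1)^d$. Let $\gamma\ge1$. The scheme is \emph{upper $\gamma$-negatively dependent on} a Borel set $S$ if
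\[
\Prob(p_1,\dots,p_t\in S)\le\gamma\lambda(S)^t\qquad\text{for all }t\in[N].
\]
It is \emph{$\mathcal S$-$\gamma$-negatively dependent} if this holds for all sets of the family $\mathcal S$ and for their complements.
\end{definition}

This is the notion of \cite{GH21,WGH20}. In \cite{WGH20} corners have $x\in[0,1)^d$, which gives the same condition by a monotone limit.

For polynomials in $z$ we write $F\preceq G$ if each coefficient of $F$ is at most the corresponding coefficient of $G$. Such inequalities between polynomials with nonnegative coefficients can be multiplied and averaged. Upper $\gamma$-negative dependence on $S$ is equivalent to
\[
G_S(z):=\E\prod_{i=1}^N\big(1+z\1_S(p_i)\big)\preceq\gamma\big(1+\lambda(S)z\big)^N .
\]
Expanding the product over a subset $I\subseteq[N]$, we see that it implies
\begin{equation}\label{mgf}
\E(1+s)^{|\{i\in I\,:\,p_i\in S\}|}\le\gamma\big(1+s\lambda(S)\big)^{|I|}\qquad(s\ge0).
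\end{equation}
If $N$ random points satisfy $\E\nu(S)=0$ for all Borel sets $S$, then labelling them in uniformly random order produces a sampling scheme. This \emph{symmetrization} affects neither $G_S$ nor $D_N^*$.

We need two known inequalities. If $\cP$ is upper $\gamma$-negatively dependent on $S$ and on its complement, then \cite[Theorem~2.2]{WGH20}
\begin{equation}\label{hoeff}
\Prob(|\nu(S)|\ge\tau)\le2\gamma e^{-2N\tau^2}\qquad(\tau>0).
\end{equation}
Maclaurin's inequality (see \cite{HLP52} or \cite[Lemma~4.3]{WGH20}) states that numbers $q_1,\dots,q_n\ge0$ with mean $\bar q$ satisfy
\begin{equation}\label{mac}
\prod_{i=1}^n(1+q_iz)\preceq(1+\bar qz)^n .
\end{equation}
We also use Hoeffding's lemma and his inequality for independent variables \cite{Hoe63}.

\subsection{Splittable Schemes and Mixed Sequences}

The next notion interpolates between negative dependence on $\cD_0^d$ and on $\cC_0^d$.

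\begin{definition}
Let $k\in\N$. A sampling scheme is \emph{$(k,\gamma)$-splittable} if it is $\cC_0^d$-$\gamma$-negatively dependent and, for all corners $A\subseteq B$, the set $B\setminus A$ has a partition into $k$ possibly empty Borel sets on each of which the scheme is upper $\gamma$-negatively dependent.
\end{definition}

\begin{example}\label{ex}
A $\cD_0^d$-$\gamma$-negatively dependent scheme is $(1,\gamma)$-splittable. A $\cB^d$-$\gamma$-negatively dependent scheme is $(d,\gamma)$-splittable: sorting the points $y\in Q_b\setminus Q_a$ by the first index $j$ with $y_j\ge a_j$ gives $d$ boxes.
\end{example}

Let $\cP_b=(p_i^b)_{i=1}^N$, $b\in[r]$, be independent sampling schemes in dimensions $d_b$ with sum $d$. Their \emph{concatenation}, or mixed randomized sequence, is the sampling scheme with points $p_i=(p_i^1,\dots,p_i^r)$. If each $\cP_b$ is $\cC_0^{d_b}$-$\gamma_b$-negatively dependent, then the concatenation is $\cC_0^d$-$(\gamma_1\cdots\gamma_r)$-negatively dependent. This follows by induction from \cite[Proposition~4.10]{WGH20}.

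\section{Improved Probabilistic Discrepancy Bounds}\label{S3}

\begin{theorem}\label{upper}
Let $N\ge d\ge1$, $\rho\ge0$, $\theta\in(0,1)$, and let $R$ be given by \eqref{R}.
\begin{itemize}
\item[(i)] Let $\cP$ be $\cC_0^d$-$e^{\rho d}$-negatively dependent, and put $\Lambda=\frac12\log(N/d)+R$. Then, with probability at least $\theta$,
\[
D_N^*(\cP)\le\sqrt{\frac d{2N}\Big(\Lambda+\frac12\log(1+\Lambda)+5\Big)}.
\]
\item[(ii)] Let $\cP$ be the concatenation of $r\ge1$ independent sampling schemes $\cP_b$, where $\cP_b$ is $(k,\gamma_b)$-splittable and $\gamma_1\cdots\gamma_r\le e^{\rho d}$. Put $\Lambda=\log k+R$. Then, with probability at least $\theta$,
\[
D_N^*(\cP)\le\sqrt{\frac d{2N}\Big(\Lambda+2\log(1+\Lambda)+15\Big)}.
\]
In particular, this holds with $\Lambda=\log d+R$ for every $\cB^d$-$e^{\rho d}$-negatively dependent scheme.
\end{itemize}
\end{theorem}

Two tools enter the proof. The first is the discretization from \cite{DGS05}. A finite set $\Gamma\subset[0,1]^d$ containing $0$ is a \emph{$\delta$-cover} if for each $x\in[0,1]^d$ there are $x^-,x^+\in\Gamma$ with $x^-\le x\le x^+$ and $\lambda(Q_{x^+}\setminus Q_{x^-})\le\delta$. By monotonicity,
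\begin{equation}\label{approx}
D_N^*(\cP)\le\max_{x\in\Gamma}|\nu(Q_x)|+\delta.
\end{equation}
By \cite[Theorem~1.15]{Gne08} there is a $\delta$-cover with at most $2^d\frac{d^d}{d!}(\delta^{-1}+1)^d$ points other than $0$. Since $d^d/d!\le e^d/\sqrt{2\pi}$ and $2.2e<6$, we may assume that
\begin{equation}\label{size}
|\Gamma|\le\tfrac12(6/\delta)^d\qquad\text{for }\delta\le\tfrac1{10}.
\end{equation}

The second tool is an upper tail bound for differences of corners. Its constants do not involve $r$.

\begin{lemma}\label{shell}
Let $\cP$ be as in Theorem~\ref{upper}(ii), and put $q=k+2$. Let $x\le x'$ and $S=Q_{x'}\setminus Q_x$ with $\lambda(S)\le\delta$. If $T>0$ and $y:=qT/N\le\delta/16$, then
\[
\Prob\big(\nu(S)>4\sqrt{\delta y}\,\big)\le e^{\rho d-T}.
\]
\end{lemma}

\begin{proof}
Write $Q_x=A_1\times\dots\times A_r$ and $Q_{x'}=B_1\times\dots\times B_r$ with corners $A_b\subseteq B_b$ of volumes $\alpha_b\le\beta_b$. Let $Y_b$ and $Z_b$ count the indices $i$ for which $(p_i^1,\dots,p_i^b)$ lies in $\prod_{c\le b}A_c$ and in $\prod_{c\le b}B_c\setminus\prod_{c\le b}A_c$, respectively. We set $Y_0=N$ and $Z_0=0$. Put $s=\frac12\sqrt{y/\delta}\le\frac18$ and
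\[
U_b=s\prod_{c>b}\beta_c,\qquad
V_b=s(1+2s)\Big(\prod_{c>b}\beta_c-\prod_{c>b}\alpha_c\Big),
\]
\[
\Phi_b=(1+U_b)^{Z_b/q}(1+V_b)^{Y_b/q}.
\]

Condition on $\cP_1,\dots,\cP_{b-1}$. This fixes the index sets $I_Y$ and $I_Z$ counted by $Y_{b-1}$ and $Z_{b-1}$. Now $Y_b$ counts the $i\in I_Y$ with $p_i^b\in A_b$. The variable $Z_b$ is a sum of $k+1$ counts: the $i\in I_Z$ with $p_i^b\in B_b$, and, for each of the $k$ parts of $B_b\setminus A_b$, the $i\in I_Y$ with $p_i^b$ in that part. Thus $\Phi_b$ is a product of $q$ factors. H\"older's inequality with $q$ equal exponents and \eqref{mgf} give
\[
\E[\Phi_b\mid\cP_1,\dots,\cP_{b-1}]
\le\gamma_b(1+\beta_bU_b)^{Z_{b-1}/q}\big((1+\alpha_bV_b)e^{w}\big)^{Y_{b-1}/q},
\]
where $w=(\beta_b-\alpha_b)U_b\le s$. We have $\beta_bU_b=U_{b-1}$. Moreover $V_b\le\frac54s$, $e^w-1\le(1+\frac35s)w$ and $(1+\frac54s)(1+\frac35s)\le1+2s$. Hence
\[
(1+\alpha_bV_b)e^w\le1+\alpha_bV_b+(1+2s)w=1+V_{b-1}.
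\]
It follows that $\E\Phi_b\le\gamma_b\E\Phi_{b-1}$, and so
\[
\E(1+s)^{Z_r/q}=\E\Phi_r\le e^{\rho d}\Phi_0\le\exp\Big(\rho d+\frac Nq\,s(1+2s)\lambda(S)\Big).
\]
We apply Markov's inequality and use $s/\log(1+s)\le1+s/2$. Outside an event of probability at most $e^{\rho d-T}$,
\[
\frac{Z_r}N\le\Big(1+\frac s2\Big)\Big((1+2s)\lambda(S)+\frac ys\Big)
\le\lambda(S)+\frac{21}8\delta s+\frac{17y}{16s}\le\lambda(S)+4\sqrt{\delta y}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
In both parts $\cP$ is $\cC_0^d$-$e^{\rho d}$-negatively dependent. For $\delta\le1/10$ put
\[
X=\log(7/\delta)+R,\qquad\tau=\sqrt{dX/(2N)},
\]
and for $j\ge0$ let $\Gamma_j$ be a $\delta^{j+1}$-cover as in \eqref{size}. By \eqref{hoeff}, the estimate
\begin{equation}\label{level0}
\max_{x\in\Gamma_0}|\nu(Q_x)|\le\tau
\end{equation}
fails with probability at most $(6/\delta)^de^{\rho d-dX}\le\frac67(1-\theta)$.

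(i) Take $\delta=\frac1{10}\big((1+\Lambda)N/d\big)^{-1/2}$. Then $X=\Lambda+\frac12\log(1+\Lambda)+\log70\le4.25(1+\Lambda)$. If \eqref{level0} holds, \eqref{approx} yields
\[
\frac{2N}dD_N^*(\cP)^2\le\Big(\sqrt X+\frac{\sqrt2}{10\sqrt{1+\Lambda}}\Big)^2\le X+0.61 .
\]
The claim follows because $\log70<4.25$.

(ii) Take $\delta=\big(40000\,k(1+\Lambda)^2\big)^{-1}$. Then
\[
X\le\Lambda+2\log(1+\Lambda)+13\le13(1+\Lambda).
\]
Put $y_j=(k+2)(j+1)dX/N$, and let $H\ge0$ be the least integer with $y_{H+1}>\delta^{H+1}/16$.

Let $1\le j\le H$. For each $x\in\Gamma_j$ fix $x^-\le x\le x^+$ in $\Gamma_{j-1}$ as in the definition of a cover. The sets $Q_x\setminus Q_{x^-}$ and $Q_{x^+}\setminus Q_x$ have volume at most $\delta^j$. By Lemma~\ref{shell} with $T=(j+1)dX$, all of them satisfy $\nu\le4\sqrt{\delta^jy_j}$, except with probability at most
\[
(6/\delta^{j+1})^de^{\rho d-(j+1)dX}\le6\cdot7^{-j-1}(1-\theta).
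\]
Since $\sum_{j\ge0}6\cdot7^{-j-1}=1$, these estimates and \eqref{level0} hold together with probability at least $\theta$. Assume that they do. For $x\in\Gamma_j$ we have
\[
\nu(Q_x)=\nu(Q_{x^-})+\nu(Q_x\setminus Q_{x^-})=\nu(Q_{x^+})-\nu(Q_{x^+}\setminus Q_x).
\]
The first identity bounds $\nu(Q_x)$ from above and the second bounds it from below. Therefore
\[
\max_{x\in\Gamma_j}|\nu(Q_x)|\le\max_{x\in\Gamma_{j-1}}|\nu(Q_x)|+4\sqrt{\delta^jy_j}.
\]
The error in \eqref{approx} for $\Gamma_H$ is $\delta^{H+1}\le4\sqrt{\delta^{H+1}y_{H+1}}$. With $k+2\le3k$ and $j+1\le2^j$ we obtain
\[
D_N^*(\cP)\le\tau\Big(1+4\sqrt{6k}\sum_{j\ge1}(2\delta)^{j/2}\Big)
\le\tau\big(1+14\sqrt{k\delta}\big)=\tau\Big(1+\frac{0.07}{1+\Lambda}\Big).
\]
Thus $\frac{2N}dD_N^*(\cP)^2\le X+0.15X/(1+\Lambda)\le X+2$, as claimed. The statement on $\cB^d$ follows from Example~\ref{ex}.
\end{proof}

\begin{remark}
With $\Lambda$ as in part (i), the right side of \eqref{old} is at least $\sqrt{\frac d{2N}(4\Lambda+7)}$. So part (i) improves \eqref{old} for all $N\ge d$, $\rho$ and $\theta$.

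For concatenations of independent $\cD_0^{d_b}$-$\gamma_b$-negatively dependent schemes, part (ii) gives at most $\sqrt{7.5+1.5R}\,\sqrt{d/N}$, for any number of components. The bound for two components in \cite[Remark~4.12]{WGH20} exceeds $\sqrt{25.5+2.38R}\,\sqrt{d/N}$. The case $r=d$ covers all schemes with independent coordinates that are negatively dependent on intervals. For a single $\cD_0^d$-negatively dependent scheme and small $R$, the constant of \cite{GPW21} is better than ours.
\end{remark}

\section{Examples of Negatively Dependent Sampling Schemes with Large Discrepancy}\label{S4}

\subsection{Perturbations of Stratified Sampling}

Consider $n$ points that hit a test set with probability $\alpha$, $n$ points that hit it with probability $\beta\le\alpha$, and $l$ points whose hitting probability is a random number between $\beta$ and $\alpha$. The first lemma shows how much this number may fluctuate.

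\begin{lemma}\label{slack}
Let $n,l\in\N$, $m=2n+l$ and $\omega=\frac n{2m(n+l)}-\frac l{2n^2}$. Let $C$ be a random variable with values in $[0,1]$, and put $v=(n+l\,\E C)/m$. For $\alpha\ge\beta\ge0$ we have
\begin{equation}\label{expand}
\begin{split}
&\E\,(1+\alpha z)^n(1+\beta z)^n\big(1+(\beta+(\alpha-\beta)C)z\big)^l\\
&\qquad=\sum_{t=0}^m\phi_t\binom mt\big((\alpha-\beta)vz\big)^t(1+\beta z)^{m-t},
\end{split}
\end{equation}
where $\phi_0=\phi_1=1$ and
\[
0\le\phi_t\le e^{-\omega(t-1)^2}\,\E\exp\Big(\frac{tl}n(C-\E C)\Big)\qquad(2\le t\le m).
\]
\end{lemma}

\begin{proof}
Given $C$, let $X-n$ be binomial with parameters $l$ and $C$. Then $\E X=mv$ and $n\le X\le n+l$. The left side of \eqref{expand} equals $\E(1+\alpha z)^X(1+\beta z)^{m-X}$. Writing $1+\alpha z=(1+\beta z)+(\alpha-\beta)z$, we obtain \eqref{expand} with $\phi_t=\E\binom Xt\big/\big(\binom mtv^t\big)$. In particular $\phi_0=\phi_1=1$.

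For $0\le i<X$,
\[
\frac{X-i}{m-i}=\frac Xm\Big(1-\frac{i(m-X)}{X(m-i)}\Big)
\le v\exp\Big(\frac{X-mv}{mv}-\frac{in}{m(n+l)}\Big).
\]
We multiply over $i<t$, noting that $\binom Xt=0$ if $X<t$. The moment generating function of a centered variable is nondecreasing on $[0,\infty)$, and $mv\ge n$. Hence
\[
\phi_t\le\exp\Big(-\frac{t(t-1)n}{2m(n+l)}\Big)\,\E e^{t(X-mv)/n}.
\]
Hoeffding's lemma, applied conditionally on $C$, bounds the last expectation by $e^{t^2l/(8n^2)}\E e^{tl(C-\E C)/n}$. It remains to use $t(t-1)\ge(t-1)^2$ and $t^2\le4(t-1)^2$.
\end{proof}

If every $\phi_t$ is replaced by $1$, the right side of \eqref{expand} becomes the polynomial $(1+(\beta+(\alpha-\beta)v)z)^m$ of $m$ independent, identically distributed points with the same mean count.

We now describe the perturbations. Cut a half-open interval $W$ into $M\ge2$ equal cells. Let $\chi_J$ equal $1$ on the left half of the $J$th cell, $-1$ on its right half, and $0$ elsewhere. Let $w_J$ be the midpoint of that cell, and put $\psi_J=\chi_J-\chi_{J+1}$, with indices modulo $M$. Then $|\psi_J|\le1$, $\int\psi_J=0$, $\sum_J\psi_J=0$, and
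\begin{equation}\label{psi}
\int_0^{w_J}\psi_J=\frac{\lambda(W)}{2M},\qquad\int|\psi_J|=\frac{2\lambda(W)}M .
\end{equation}

\begin{lemma}\label{spike}
Let $g:W\to[0,1]$ be monotone, let $J$ be uniform on $[M]$, and put $\zeta=\frac{2M}{\lambda(W)}\int_Wg\psi_J$. For all real $u$ and all $L>0$,
\[
\E e^{u\zeta}\le1+\frac2M(\cosh u-1)\qquad\text{and}\qquad
\cosh u-1\le2Le^L\big(e^{u^2/(4L)}-1\big).
\]
In particular, $\E e^{u\zeta}\le e^{u^2/(4L)}$ if $M\ge4Le^L$.
\end{lemma}

\begin{proof}
We have $\zeta=b_J-b_{J+1}$, where $b_j$ is the mean of $g$ on the left half of the $j$th cell minus its mean on the right half. Monotonicity gives $\sum_j|b_j|\le1$. The function $\frac1M\sum_je^{u(b_j-b_{j+1})}$ is convex in $(b_j)_j$. Its maximum over this set is thus attained at a signed unit vector, where it equals $1+\frac2M(\cosh u-1)$.

For the second inequality we compare the coefficients of $u^{2j}$, $j\ge1$. Since $\binom{2j}j\ge4^j/(2j)$, we have $(4L)^jj!/(2j)!\le2jL^j/j!\le2Le^L$.
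\end{proof}

\subsection{Negative Dependence on Corners}

The cube is the union of $d$ pyramids, according to which coordinate is largest. We place one perturbation in each pyramid, in such a way that a single corner collects all $d$ of them.

\begin{theorem}\label{corner}
There is an absolute constant $m_0$ with the following property. Let $d\ge1$, $N\ge m_0d$, $\rho\ge0$ and $\varepsilon\in(0,1]$. Assume that $R:=\rho+\frac1d\log\frac1\varepsilon\le(N/d)^{1/6}$, and put $\Lambda=\frac12\log(N/d)+R$. Then there is a $\cC_0^d$-$e^{\rho d}$-negatively dependent sampling scheme $\cP$ with
\[
\Prob\bigg(D_N^*(\cP)>\sqrt{\frac d{2N}(\Lambda-6\log\Lambda)}\bigg)\ge\varepsilon\big(1-e^{-d\Lambda}\big).
\]
\end{theorem}

\begin{proof}
All implied constants are absolute, and $m_0$ is taken sufficiently large.

\emph{Parameters.} Put $m=\lfloor N/d\rfloor$, so that $\frac12\log m\le\Lambda\le2m^{1/6}$. Choose an integer $l\in[m\Lambda^{-2},m\Lambda^{-2}+2)$ with the parity of $m$, and put
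\[
n=\frac{m-l}2,\qquad h=\sqrt{\frac m2(\Lambda-5\log\Lambda)},\qquad
M=\Big\lfloor\frac l{2h}\Big\rfloor,\qquad\kappa=\frac{2Mh}l\le1 .
\]
Then $l/m=O(\Lambda^{-2})$, $h\le n$ and $M\ge\frac12\sqrt m\,\Lambda^{-5/2}\ge2$. The number $\omega$ of Lemma~\ref{slack} equals $(1+O(\Lambda^{-2}))/(2m)$ and is positive. Hence
\[
L:=\frac{h^2}{4\omega n^2}=\Lambda-5\log\Lambda+O(\Lambda^{-1}).
\]
It follows that $Le^L=O(\Lambda^{-4}\sqrt m\,e^R)$, and therefore
\begin{equation}\label{ML}
24Le^L\le Me^R .
\end{equation}

\emph{Construction.} Divide $[0,1)$ into consecutive intervals $I_-$, $W$, $I_+$ of lengths $n/m$, $l/m$, $n/m$, and define $\psi_1,\dots,\psi_M$ on $W$. Let $\xi,J_1,\dots,J_d$ be independent, where $\xi\in\{0,1\}$, $\Prob(\xi=1)=\varepsilon$, and each $J_j$ is uniform on $[M]$. Given these variables, all further choices are independent.

For each $j\in[d]$ we draw $m$ radii: $n$ uniformly from $I_-$, $n$ uniformly from $I_+$, and $l$ from $W$ with density $(1+\xi\kappa\psi_{J_j})/\lambda(W)$. A radius $r$ of group $j$ produces the point $r^{1/d}V$, where $V_j=1$ and the other coordinates of $V$ are independent and uniform on $[0,1)$, drawn anew for each point. We add $N-dm<d$ uniform points.

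If $r$ is uniform on $[0,1)$, then $r^{1/d}V$ is uniform on the pyramid $\{y:y_j=\max_iy_i\}$, which has volume $1/d$. Thus the functions $f_j(r)=\Prob(r^{1/d}V\in S)$ satisfy
\begin{equation}\label{pyr}
\frac1d\sum_{j=1}^d\int_0^1f_j=\lambda(S)
\end{equation}
for every Borel set $S$. Since $\sum_J\psi_J=0$, we get $\E\nu(S)=0$. Symmetrization gives the sampling scheme $\cP$.

\emph{Negative dependence.} Let $S$ be a corner or the complement of a corner. Then each $f_j$ is monotone. Fix $j$, and let $\alpha\ge\beta$ be the means of $f_j$ over the two intervals $I_\pm$. On $W$ we can write $f_j=\beta+(\alpha-\beta)g$ with a monotone $g:W\to[0,1]$.

Conditionally on $\xi$, the generating polynomial of group $j$ is \eqref{expand} with $C=\lambda(W)^{-1}\int_Wg\,(1+\xi\kappa\psi_{J_j})$. Here $v$ does not depend on $\xi$, we have $\beta+(\alpha-\beta)v=\int_0^1f_j$, and $l(C-\E C)=\xi h\zeta$ with $\zeta$ as in Lemma~\ref{spike}.

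Put $a_0=1$ and $a_t=e^{-\omega(t-1)^2}$ for $t\ge1$. Let $b=h/n\le1$ and $t\ge2$. From $\sinh(tb/2)\le2\cosh(b/2)\sinh((t-1)b/2)$ we get $\cosh(tb)-1\le6(\cosh((t-1)b)-1)$. Lemma~\ref{spike}, the identity $b^2/(4L)=\omega$ and \eqref{ML} now give
\[
\E e^{tb\zeta}\le1+\frac{24Le^L}M\big(e^{\omega(t-1)^2}-1\big)\le1+e^R(a_t^{-1}-1).
\]
By Lemma~\ref{slack}, the coefficients of every group therefore satisfy
\[
\phi_t\le a_t+\xi e^R(1-a_t)\qquad(0\le t\le m).
\]

Given $\xi$, the groups are independent. We multiply their expansions \eqref{expand} and average over $\xi$. The term with indices $(t_1,\dots,t_d)$ then carries a weight of at most
\[
\E\prod_{j=1}^d\big(a_{t_j}+\xi e^R(1-a_{t_j})\big)\le A+\varepsilon e^{Rd}(1-A)\le e^{\rho d},
\qquad A=\prod_{j=1}^da_{t_j}.
\]
For the first inequality, expand the product and bound each positive power of $\xi e^R$ by $\xi e^{Rd}$. The second holds because $\varepsilon e^{Rd}=e^{\rho d}\ge1$. With \eqref{mac} and \eqref{pyr} we conclude that
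\[
G_S(z)\preceq e^{\rho d}(1+\lambda(S)z)^{N-dm}\prod_{j=1}^d\Big(1+z\int_0^1f_j\Big)^m
\preceq e^{\rho d}(1+\lambda(S)z)^N .
\]

\emph{Discrepancy.} Condition on $\xi=1$ and on $J_1,\dots,J_d$. Let $S=Q_x$ with $x_j=w_{J_j}^{1/d}$. Then
\[
f_j(r)=\1_{[0,w_{J_j})}(r)\prod_{i\ne j}\min\big\{1,(w_{J_i}/r)^{1/d}\big\}.
\]
This function equals $1$ on $I_-$ and $0$ on $I_+$. On $W$ we have $w_{J_i}/r\ge n/(n+l)$, so $f_j$ differs from $\1_{[0,w_{J_j})}$ by at most $l/n$. By \eqref{psi} and \eqref{pyr}, the conditional mean of $N\nu(S)$ is
\[
\sum_{j=1}^d\frac{l\kappa}{\lambda(W)}\int_Wf_j\psi_{J_j}\ge dh\Big(1-\frac{4l}n\Big).
\]
Only the points with radius in $W$ and the added points have a nonconstant indicator of $S$, and there are at most $2dl$ of them. By Hoeffding's inequality, with conditional probability at least $1-e^{-d\Lambda}$,
\[
N\nu(S)\ge dh\Big(1-\frac{4l}n\Big)-d\sqrt{l\Lambda}=dh\big(1-O(\Lambda^{-1})\big).
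\]
In this case
\[
\frac{2N}dD_N^*(\cP)^2\ge\frac{dm}N(\Lambda-5\log\Lambda)\big(1-O(\Lambda^{-1})\big)>\Lambda-6\log\Lambda.\qedhere
\]
\end{proof}

\subsection{Splittable Schemes and Negative Dependence on All Boxes}

A box with a short side can isolate half of a cell, so Lemma~\ref{spike} alone does not suffice for $\cB^d$. We therefore multiply the perturbations by random signs, which vary with a small group of further coordinates. A fixed box sees the signs cancel, while a corner chosen afterwards can select equal signs.

\begin{theorem}\label{box}
There is an absolute constant $\mu_0$ such that the following holds for all $d\ge2$ and $k,N\in\N$.
\begin{itemize}
\item[(i)] If $\mu:=\min\{k,N/d\}\ge\mu_0$, then some $(k,1)$-splittable sampling scheme satisfies
\begin{equation}\label{low}
\Prob\bigg(D_N^*(\cP)\ge10^{-3}\sqrt{\frac{d\log\mu}N}\bigg)\ge1-\mu^{-d/10^6}.
\end{equation}
\item[(ii)] If $\mu:=\min\{d,N/d\}\ge\mu_0$, then some $\cB^d$-$1$-negatively dependent sampling scheme satisfies \eqref{low}.
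\end{itemize}
\end{theorem}

\begin{proof}
\emph{Parameters.} In both cases put
\[
L=\Big\lfloor\frac{\log\mu}3\Big\rfloor,\quad M=\lceil4Le^L\rceil,\quad K=8LM^2,\quad
s=\Big\lfloor\frac N{135dK}\Big\rfloor,\quad\kappa=\frac1{\sqrt{5s}}.
\]
Since $K=O(\mu^{2/3}\log^3\mu)$, we may choose $\mu_0$ so large that $K\le\mu/135$ and $L\ge\frac14\log\mu\ge1$. Then $s\ge1$ and $s\ge N/(270dK)$.

\emph{Construction.} We write $d=d'+d''$ and define disjoint boxes $H_c^\pm\subseteq[0,1)^{d''}$ and signs $\sigma_c$, $c\in[K]$.
\begin{itemize}
\item In case (i) let $d''=1$, $H_c^+=[\frac{c-1}{2K},\frac c{2K})$, $H_c^-=\frac12+H_c^+$ and $\sigma_c=1$.
\item In case (ii) let $d''=K$. The $c$th side of $H_c^+$ is $[1-\frac1K,1-\frac1{2K})$, that of $H_c^-$ is $[1-\frac1{2K},1)$, and all other sides are $[0,1-\frac1K)$. The $\sigma_c$ are independent and uniform on $\{-1,1\}$.
\end{itemize}
In both cases $d'\ge d/2$ and $\lambda(H_c^\pm)\ge1/(2eK)$. Let $I=[1-\frac1d,1)$, let $W$ be the right half of $I$, and define $\psi_1,\dots,\psi_M$ on $W$. For $i\in[d']$ let $F_i\subset[0,1)^{d'}$ be the box with $i$th side $I$ and all other sides $[0,1-\frac1d)$. Then $\lambda(F_i)\ge1/(ed)$. The strata $E_{ic}^\pm=F_i\times H_c^\pm$ are disjoint and satisfy
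\[
N\lambda(E_{ic}^\pm)\ge\frac N{2e^2dK}\ge9s .
\]

Choose $J_1,\dots,J_{d'}$ uniformly from $[M]$, independently of each other and of the signs. Given $J=(J_i)_i$ and $\sigma=(\sigma_c)_c$, all points are independent. The stratum $E_{ic}^\pm$ receives $8s$ uniform points and $s$ \emph{perturbed} points, the latter with density
\[
y\mapsto\big(1\pm\kappa\sigma_c\psi_{J_i}(y_i)\big)/\lambda(E_{ic}^\pm).
\]
The remaining $N-18d'Ks>0$ points have a density proportional to the nonnegative function $N-9s\sum_E\1_E/\lambda(E)$, where $E$ runs over the strata. As $\sum_j\psi_j=0$, we have $\E\nu(S)=0$ for all $S$. Symmetrization gives $\cP$.

\emph{A criterion for negative dependence.} For a Borel set $S$ put $q_{ic}^\pm=\lambda(S\cap E_{ic}^\pm)/\lambda(E_{ic}^\pm)$. Suppose that, given $J$ and $\sigma$, a perturbed point of $E_{ic}^\pm$ lies in $S$ with probability
\begin{equation}\label{form}
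q_{ic}^\pm(1\pm\kappa\sigma_c\zeta_i),
\end{equation}
where $\zeta_i\in[-1,1]$ is a centered function of $J_i$.

A \emph{group} is a set $\{i\}\times T$ with $\emptyset\ne T\subseteq[K]$, together with the $18s|T|$ points assigned to its strata. Let $\alpha$ and $\beta$ be the means over $c\in T$ of $\max\{q_{ic}^+,q_{ic}^-\}$ and $\min\{q_{ic}^+,q_{ic}^-\}$, and put
\[
Y=\zeta_i\,\frac{\sum_{c\in T}\sigma_c(q_{ic}^+-q_{ic}^-)}{\sum_{c\in T}|q_{ic}^+-q_{ic}^-|}\in[-1,1],
\]
with $Y=0$ if the denominator vanishes. Let $\E'$ denote conditional expectation given $\sigma$, or else given $J$. Assume that $[d']\times[K]$ has a partition into groups whose variables $Y$ are independent under this conditioning and satisfy
\begin{equation}\label{sub}
\E'e^{uY}\le e^{u^2/(2|T|)}\qquad\text{for all real }u.
\end{equation}
We claim that $\cP$ is then upper $1$-negatively dependent on $S$ and on its complement.

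Consider one group, and put $n=8s|T|$ and $l=n/4$. Its $l$ perturbed points have mean hitting probability $\beta+(\alpha-\beta)C$, where $C=(1+\kappa Y)/2$. Its uniform points form two sets of size $n$ with mean hitting probabilities $\alpha$ and $\beta$. By \eqref{mac}, its generating polynomial given $J$ and $\sigma$ is dominated by the polynomial under the expectation in \eqref{expand}. Condition \eqref{sub} implies $\E'Y=0$, and $l=n/4$ gives $\omega\ge1/(20n)$. Lemma~\ref{slack} thus yields, for $t\ge2$,
\[
\phi_t\le e^{-(t-1)^2/(20n)}\,\E'e^{t\kappa Y/8}
\le\exp\Big(-\frac{(t-1)^2}{20n}+\frac{t^2}{80n}\Big)\le1 .
\]
So the conditional mean of the dominating polynomial is $\preceq(1+\frac{\alpha+\beta}2z)^{2n+l}$. We multiply over the groups, include the remaining points, and apply \eqref{mac} once more. Since the expected count is $N\lambda(S)$, this gives $G_S(z)\preceq(1+\lambda(S)z)^N$. For the complement the same argument applies with $(1-\beta,1-\alpha,-Y)$ in place of $(\alpha,\beta,Y)$. This proves the claim.

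\emph{Verification of the criterion.} For a nonempty box $S=\prod_iS_i$, formula \eqref{form} holds with $\zeta_i$ the mean of $\psi_{J_i}$ over $S_i\cap I$, or $\zeta_i=0$ if that set is empty.

(a) Let $S$ be a box with $S_i\not\subseteq I$ for all $i\le d'$. This includes all nonempty corners, because $0\notin I$. Condition on $\sigma$ and use the groups $\{i\}\times[K]$. Each $Y$ is a function of its own $J_i$. If $S_i$ misses $W$, then $Y=0$. Otherwise $S_i\cap I$ is an initial segment of $I$ of length at least $\lambda(W)$. Then $Y$ is the variable $\zeta$ of Lemma~\ref{spike} for $g=\1_{S_i}|_W$, times a constant of modulus at most $1/(2M)$. Hence
\[
\E'e^{uY}\le e^{u^2/(16LM^2)}=e^{u^2/(2K)}.
\]

(b) In case (ii), let $S$ be a box with $S_{i_0}\subseteq I$ for some $i_0\le d'$. Condition on $J$ and use singleton groups. For $i\ne i_0$ the box misses $E_{ic}^\pm$, so $Y=0$. For $(i_0,c)$, the variable $Y$ is $\sigma_c$ times a constant in $[-1,1]$. These variables are independent and satisfy \eqref{sub}. Together with (a), this shows that $\cP$ is $\cB^d$-$1$-negatively dependent.

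(c) In case (i), let $S$ be any Borel subset of one of the $2K$ slabs $[0,1)^{d-1}\times H_c^\pm$. For each $i$ the slab meets exactly one stratum $E$. Thus \eqref{form} holds with $\zeta_i$ the mean of $\psi_{J_i}(y_i)$ over $S\cap E$, or $0$ if this set is null. Use singleton groups and condition on the constant $\sigma$. For each $i$ at most one $Y$ is nonzero, and it equals $\pm\zeta_i$. Hoeffding's lemma gives \eqref{sub}. The slabs cut every Borel set into $2K\le k$ such sets. Together with (a), this shows that $\cP$ is $(k,1)$-splittable.

\emph{Discrepancy.} Condition on $J$ and $\sigma$. In case (i) let $T=[K]$ and $Q''=[0,\frac12)$. In case (ii) let $T\subseteq[K]$ be a set of size at least $K/2$ on which $\sigma$ is constant, and let $Q''$ be the corner whose $c$th side is $[0,1-\frac1{2K})$ for $c\in T$ and $[0,1)$ otherwise. In both cases $Q''$ misses $H_c^-$ for $c\in T$ and contains all the other boxes $H_c^\pm$. Put $Q=\prod_{i\le d'}[0,w_{J_i})\times Q''$.

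If $H_c^\pm\subseteq Q''$, then by \eqref{psi} the perturbation changes the probability that a perturbed point of $E_{ic}^\pm$ lies in $Q$ by $\pm\kappa\sigma_c/(4M)$. These changes cancel for $c\notin T$. So the conditional mean of $\nu(Q)$ has modulus
\[
\frac{d'|T|s\kappa}{4MN}\ge\frac{dK\sqrt s}{16\sqrt5\,MN}=\frac dN\sqrt{\frac{KsL}{160}}
\ge\sqrt{\frac{dL}{43200N}}\ge2\cdot10^{-3}\sqrt{\frac{d\log\mu}N}.
\]
Hoeffding's inequality for the $N$ conditionally independent points now gives \eqref{low}.
\end{proof}

\section{Relations Between the Hypotheses}\label{S5}

For a class of $N$-point sampling schemes in $[0,1)^d$, let $\Delta(\theta)$ be the least number such that $\Prob(D_N^*(\cP)\le\Delta(\theta))\ge\theta$ for every $\cP$ in the class. This is the best bound that membership in the class can guarantee.

\begin{corollary}
The following statements hold with absolute implied constants and absolute thresholds.
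\begin{itemize}
\item[(i)] Let $N/d$ be sufficiently large, $\theta\ge1/2$, $R\le(N/d)^{1/6}$ with $R$ as in \eqref{R}, and $\Lambda=\frac12\log(N/d)+R$. For $\cC_0^d$-$e^{\rho d}$-negatively dependent schemes,
\[
\Delta(\theta)=\sqrt{\frac d{2N}\Big(\frac12\log\frac Nd+\rho+\frac1d\log\frac1{1-\theta}+O(\log\Lambda)\Big)}.
\]
\item[(ii)] Let $\min\{d,N/d\}$ be sufficiently large. For $\cB^d$-$1$-negatively dependent schemes,
\[
\Delta(1/2)\asymp\sqrt{\frac dN\log\min\Big\{d,\frac Nd\Big\}}.
\]
\item[(iii)] Let $d\ge2$, and let $\min\{k,N/d\}$ be sufficiently large. For $(k,1)$-splittable schemes, and also for concatenations of independent such schemes,
\[
\Delta(1/2)\asymp\sqrt{\frac dN\log\min\Big\{k,\frac Nd\Big\}}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{upper}. For the lower bound in (i), apply Theorem~\ref{corner} with $\varepsilon=2(1-\theta)$. This decreases $\Lambda$ by at most $\log2$, and the probability in that theorem exceeds $1-\theta$. The lower bounds in (ii) and (iii) follow from Theorem~\ref{box}.
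\end{proof}

\begin{remark}
The three families of test sets lead to different notions, even if a factor $e^{\rho d}$ with fixed $\rho$ is allowed. Fix $d$ and let $N\to\infty$. By Theorem~\ref{upper}(ii), the $\cC_0^d$-$1$-negatively dependent schemes of Theorem~\ref{corner} with $\varepsilon=1$ are eventually not $\cB^d$-$e^{\rho d}$-negatively dependent. Likewise, as $\min\{d,N/d\}\to\infty$, the $\cB^d$-$1$-negatively dependent schemes of Theorem~\ref{box}(ii) are eventually not $\cD_0^d$-$e^{\rho d}$-negatively dependent.
\end{remark}

\begin{remark}
We have not determined the coefficient of $\log\Lambda$ in part (i) of the corollary, nor the leading constants in parts (ii) and (iii). The thresholds $m_0$ and $\mu_0$ produced by the proofs are large. The explicit bounds of Theorem~\ref{upper} do not involve them.
\end{remark}

\end{document}
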